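\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,framed}
\usepackage[small]{caption}
\usepackage[hidelinks]{hyperref}

\newcommand{\LCL}{\mathsf{LCL}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CE}{\mathcal{C}_{\mathsf{edge}}}
\newcommand{\CV}{\mathcal{C}_{\mathsf{node}}}
\newcommand{\CH}{\mathcal{C}_{\mathsf{start}}}
\newcommand{\CT}{\mathcal{C}_{\mathsf{end}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\tw}{tw}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{flushleft}
{\huge\bfseries\boldmath The constant in front of $\log^* n$\\ in cycles, paths, and rooted trees\par}
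\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
In the $\LOCAL$ model, a locally checkable labeling ($\LCL$) problem on cycles or paths takes $O(1)$, $\Theta(\log^* n)$, or $\Theta(n)$ rounds. We look inside the middle class and determine the complexity of its problems up to an \emph{additive} constant.

On \emph{unlabeled} cycles and paths, directed or not, the answer can be read from the unary automaton that Chang, Studen\'y, and Suomela associate with the problem. If the automaton is strongly connected, the complexity is $\frac{\varphi}{2}\log^* n\pm O(1)$, where $\varphi$ is the \emph{length of the longest cycle on which the problem has no solution} (cycles of length $1$ and $2$ count). In general, $\varphi$ is the minimum of this quantity over suitable components of the automaton, and it can be computed in polynomial time. If such a problem is \emph{edge-checkable}, then on rooted trees with at most $\Delta\le n$ children per node it takes $\varphi\cdot\max\{\frac12\log^* n,\log^*\Delta\}\pm O(1)$ rounds.

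The constant remains a multiple of $\frac12$ in much greater generality. Every $\LCL$ problem that is solvable in $O(\log^* n)$ rounds on cycles, on paths, or on bounded-degree rooted trees, \emph{with or without input labels}, has complexity $\frac{\kappa}{2}\log^* n\pm O(1)$ for an integer $\kappa\ge0$. In these classes the known gap between $\omega(1)$ and $o(\log^* n)$ is therefore the first of infinitely many. Our algorithms are deterministic, and our lower bounds hold for randomized algorithms with failure probability at most $1/n$.

\section{Introduction}\label{sec:intro}

Suppose that we want to color a long cycle so that nodes within distance two of each other get different colors. This takes $\Theta(\log^* n)$ rounds with five colors, and also with four. The two tasks do differ in a way that looks irrelevant for large $n$: four colors are not enough for the cycle of length $5$.

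We will see that this one small instance dictates the running time on all large instances. With five colors the task takes $\log^* n\pm O(1)$ rounds, and with four colors it takes $\frac52\log^* n\pm O(1)$ rounds.

\paragraph{Background: solvability and round complexity.}
In a \emph{locally checkable labeling} ($\LCL$) problem~\cite{NS95}, we have to label a graph with symbols from a finite set, subject to local constraints. The round complexity of the problem in the $\LOCAL$ model~\cite{Linial92} measures how far a node has to see in order to choose its labels.

Chang, Studen\'y, and Suomela~\cite{CSS}, building on Brandt et al.~\cite{Brandt17}, represent an $\LCL$ problem $\Pi$ on unlabeled cycles and paths by an automaton $\M_\Pi$ over a unary alphabet. They use it to answer two questions. Is the number of unsolvable instances zero, finite, or infinite? Is the round complexity $O(1)$, $\Theta(\log^* n)$, or $\Theta(n)$? The answers are correlated: on directed cycles, problems of complexity $\Theta(\log^* n)$ have finitely many unsolvable instances.

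\paragraph{Prior work: sharp bounds for coloring.}
For $3$-coloring a directed cycle, much more is known than the order of growth. The complexity is $\frac12\log^* n\pm O(1)$ \cite{CV86,Linial92}, also with randomness~\cite{Naor91}. For color reduction, Rybicki and Suomela~\cite{RS15} even found the exact number of rounds for infinitely many~$n$.

The general classifications, on the other hand, treat $\Theta(\log^* n)$ as a single class. This is the case for unlabeled cycles and paths~\cite{Brandt17,CSS}, labeled cycles and paths~\cite{Balliu19}, rooted trees~\cite{Balliu21}, and local optimization problems~\cite{Boudier26}.

\paragraph{Our focus: the leading constant.}
The constant in front of $\log^* n$ is a robust quantity. It does not depend on the encoding of the problem or on the exponent of the polynomial range of identifiers, and it is respected by constant-round reductions. This suggests three questions:
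\begin{itemize}[noitemsep]
\item Does every problem of complexity $\Theta(\log^* n)$ have a leading constant?
\item Which constants occur?
\item Can the constant be read from the automaton?
\end{itemize}

\paragraph{Contributions.}
We answer all three questions for every setting studied in~\cite{CSS}. The correlation between solvability and round complexity turns out to come from an identity. In its simplest form, it reads as follows; cycles of length $1$ and $2$ count as instances.
\begin{framed}
\noindent Let $\Pi$ be an $\LCL$ problem of complexity $\Theta(\log^* n)$ on unlabeled cycles or paths, and assume that $\M_\Pi$ is strongly connected. If the longest unsolvable cycle has length $\varphi$, then the round complexity of $\Pi$ is $\frac{\varphi}{2}\log^* n\pm O(1)$.
\end{framed}
\noindent Theorem~\ref{thm:main} covers arbitrary automata, and the constant can be found in polynomial time (Theorem~\ref{thm:compute}). Table~\ref{tab:examples} gives examples. For edge-checkable problems on rooted trees with at most $\Delta$ children per node, the factor $\frac12\log^* n$ is replaced by $\max\{\frac12\log^* n,\log^*\Delta\}$ (Theorem~\ref{thm:trees}).

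\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Unsolvable lengths & Rounds, $\pm O(1)$\\
\midrule
$3$-coloring, maximal independent set & $1$ & $\frac12\log^* n$\\[3pt]
distance-$2$ coloring with $5$ colors & $1,2$ & $\log^* n$\\[3pt]
distance-$2$ coloring with $4$ colors & $1,2,5$ & $\frac52\log^* n$\\[3pt]
homomorphism to the cycle $C_{2k+1}$ & $1,3,\dotsc,2k-1$ & $\frac{2k-1}{2}\log^* n$\\[3pt]
distance-$k$ anchoring~\cite{CSS} & $1,2,\dotsc,k-1$ & $\frac{k-1}{2}\log^* n$\\[3pt]
partition into segments of length $a$ or $b$ & largest is $ab-a-b$ & $\frac{ab-a-b}{2}\log^* n$\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:main} for directed and undirected cycles. In a distance-$k$ anchoring, consecutive selected edges are between $k$ and $2k-1$ apart. In the last row, $a,b\ge2$ are coprime.}\label{tab:examples}
\end{table}

We then leave the unary setting. With input labels, already the coarse classification is $\mathsf{PSPACE}$-hard~\cite{Balliu19}, so we cannot expect an equally simple formula. Nevertheless, no new constants appear (Theorem~\ref{thm:inputs}).
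\begin{framed}
\noindent Let $\Pi$ be any $\LCL$ problem, possibly with input labels, that is solvable in $O(\log^* n)$ rounds on cycles, on paths, or on bounded-degree rooted trees. Then its round complexity is $\frac{\kappa}{2}\log^* n\pm O(1)$ for some integer $\kappa\ge0$.
\end{framed}
\noindent Every value of $\kappa$ occurs. Each level of this hierarchy has a canonical problem, to which all problems of that level reduce in $O(1)$ rounds.

\paragraph{Comparison with prior work.}
We are not aware of earlier work that determines leading constants for a general family of $\LCL$ problems, or that finds gaps inside $\Theta(\log^* n)$. The gap between $\omega(1)$ and $o(\log^* n)$ is known for cycles~\cite{NS95,CP19}, for labeled cycles and paths~\cite{Balliu19}, and for all bounded-degree trees, rooted or not~\cite{GRB22}. Holroyd, Schramm, and Wilson~\cite{HSW17} study the corresponding questions for finitary factors, and they obtain tower-type tail bounds whose heights match up to a constant factor.

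Several of our tools are known, and we prove them in the form that we need. Lemma~\ref{lem:shift} is the standard bound for shift graphs~\cite{EH68,Linial92}, applied to blocks; far more general versions appear in~\cite{AKRR17}. Lemma~\ref{lem:walk} is a special case of Boyle's extension lemma~\cite{Boyle83} from symbolic dynamics, which rests on Krieger's markers~\cite{Krieger82}. A similar division of a word into periodic and aperiodic parts is used in~\cite{Balliu19}. The ideas of fixing random bits and of running an algorithm with false identifiers follow~\cite{CKP19}. Theorem~\ref{thm:main} comes from the observation that the shift-graph bound and the extension lemma meet at the same number. The main new tool is Lemma~\ref{lem:script}, which supplies false identifiers in regions where no locally distinct identifiers can be computed.

For the special case of coloring rooted trees, the role of $\log^*\Delta$ is also known. Rybicki and Suomela~\cite{RS15} remark that children do not help in color reduction. Fraigniaud, Magniez, and Ziccardi~\cite{FMZ26} prove an $\Omega(\log^*\Delta)$ lower bound that holds even for quantum algorithms. Flin, Li, and Suomela~\cite{FLS26} match it with a quantum algorithm that splits the tree into paths. We use a related splitting, and Lemma~\ref{lem:treecol} is a classical bound of the same kind as that of~\cite{FMZ26}; we prove it directly because we need its leading constant.

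\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the notation. We state the classification for unlabeled cycles and paths in Section~\ref{sec:class}, compute it in Section~\ref{sec:compute}, and prove it in Section~\ref{sec:correct}. Sections~\ref{sec:trees} and~\ref{sec:inputs} treat rooted trees and input labels, and Section~\ref{sec:discussion} lists open questions.

\section{Problems, automata, and algorithms}\label{sec:prelim}

We write $[m]=\{1,\dotsc,m\}$, $\tw_0(c)=c$, and $\tw_{h+1}(c)=2^{\tw_h(c)}$. We will use that $\log^*\tw_h(c)=h+\log^* c$, and that the $\log^*$ of each of $a+b$, $ab$, and $a^b$ is at most $\max\{\log^*a,\log^*b\}+O(1)$.

\subsection{Node-edge-checkable problems}

We consider five graph classes: directed cycles, directed paths, undirected cycles, undirected paths, and rooted trees with at most $\Delta$ children per node. Tree edges point from parent to child. In a directed cycle or path we likewise call the predecessor of a node its parent.

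Every edge has two \emph{ports}, one at each endpoint. An \emph{instance} is a graph of the class with an arbitrary input label from a finite set $\Sigma$ on each port. The setting is \emph{unlabeled} if $|\Sigma|=1$. An $\LCL$ problem asks for an output label from a finite set $\Gamma$ on each port. An \emph{edge constraint} restricts the labels on the two ports of an edge, and a \emph{node constraint} restricts the labels on the ports of a node. Both may refer to the inputs and directions of these ports. For bounded degree, constraints of any constant radius can be brought into this form at an additive cost of $O(1)$ rounds~\cite{CSS,GRB22}.

Nodes know $n$ and $\Delta$, and they have distinct identifiers from $[n^c]$ for a fixed $c\ge1$. Let $B(v,r)$ be the set of nodes within distance $r$ of $v$. The \emph{radius-$r$ view} of $v$ is the subgraph induced by $B(v,r)$, centered at $v$, with its identifiers, inputs, and directions. A $T$-round algorithm maps the radius-$T$ view of a node to labels for its ports; we always take $T\ge1$. The labels of an edge $\{u,v\}$ then depend only on the subgraph induced by $B(u,T)\cup B(v,T)$, which we call the \emph{view of the edge}. In a randomized algorithm every node also carries an independent random string, and on every instance the output has to be correct with probability at least $1-1/n$.

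A complexity of $g\pm O(1)$ means that, for all sufficiently large $n$, some deterministic algorithm takes at most $g+O(1)$ rounds and every randomized algorithm takes at least $g-O(1)$ rounds. The additive constants may depend on the problem.

\subsection{The automaton of a problem}

On unlabeled cycles and paths, a problem $\Pi$ is given by relations $\CE,\CV\subseteq\Gamma\times\Gamma$, read in the direction of the graph, and by the sets $\CH,\CT\subseteq\Gamma$ of labels allowed at the two ends of a path. In undirected graphs the relations are symmetric and $\CH=\CT$.

The automaton $\M_\Pi$ of~\cite{CSS} has the state set $Q=\CE$, with a transition $ab\to cd$ if $bc\in\CV$. A state $ab$ is starting if $a\in\CH$ and accepting if $b\in\CT$. Its \emph{mirror} is $ba$. A solution on a cycle of length $\ell$ is thus a closed walk with $\ell$ transitions, and a solution on a path is a walk from a starting state to an accepting state. When we work on paths, we first delete from $\CE$ all states that lie on no walk of the latter kind. This does not change the solutions.

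A \emph{component} is a strongly connected component of $\M_\Pi$. It is \emph{flexible} if it has closed walks of all sufficiently large lengths. Otherwise the lengths of its closed walks have a common divisor greater than $1$. A flexible component is \emph{mirror-flexible} if it contains the mirror of each of its states. These are exactly the components of the flexible and mirror-flexible states of~\cite{CSS}.

\subsection{Known tools}

\begin{fact}[\cite{CV86,GPS88}; see also~\cite{RS15}]\label{fact:cv}
Given a proper $m$-coloring, a rooted forest of any degree can be $3$-colored in $\log^* m+O(1)$ rounds, and a disjoint union of directed paths in $\frac12\log^* m+O(1)$ rounds.
\end{fact}

\begin{fact}[\cite{CP19}]\label{fact:orient}
For every constant $K$, a long undirected cycle or path can be oriented in $O(1)$ rounds so that every maximal consistently oriented fragment has at least $K$ edges.
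\end{fact}

Fact~\ref{fact:orient} is stated in~\cite{CP19} for cycles. On a path, we apply it away from the endpoints and continue the outermost directions to the endpoints. We call a node a \emph{corner} if it is an end of a fragment.

\begin{fact}[Wielandt~\cite{Wielandt50}]\label{fact:wielandt}
In a flexible component with $m$ states, there is a walk of length $\ell$ from any state to any state for every $\ell\ge(m-1)^2+1$.
\end{fact}

\section{Classification of leading constants on cycles and paths}\label{sec:class}

\begin{definition}[threshold of a component]
The threshold $\varphi(S)$ of a flexible component $S$ is the largest $\ell\ge1$ such that $S$ has no closed walk of length $\ell$. If there is no such $\ell$, then $\varphi(S)=0$.
\end{definition}

\begin{definition}[threshold of a problem]
On directed cycles or paths, $\varphi(\Pi)$ is the minimum of $\varphi(S)$ over the flexible components $S$ of $\M_\Pi$. On undirected cycles or paths, it is the minimum over the mirror-flexible components. An empty minimum is $\infty$.
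\end{definition}

\subsection{Results}

If $\varphi(\Pi)=\infty$, then by~\cite{CSS} the problem either takes $\Theta(n)$ rounds or has only finitely many solvable instances. All other problems are covered by the following theorem.

\begin{theorem}\label{thm:main}
Let $\Pi$ be an $\LCL$ problem on unlabeled cycles or paths, directed or undirected, with $\varphi(\Pi)<\infty$. Then the round complexity of $\Pi$ is $\frac{\varphi(\Pi)}{2}\log^* n\pm O(1)$.
\end{theorem}

The case $\varphi(\Pi)=0$ is the constant-time class of~\cite{CSS}. Two examples show why the threshold is defined for components, and not for the whole automaton or for single states.

\begin{example}
Ask for a partition of the cycle into segments of lengths $3$ and $4$, or else into segments of lengths $2$ and $5$, where all nodes have to make the same choice. Every cycle of length at least $2$ is solvable. The two components have thresholds $5$ and $3$, so the complexity is $\frac32\log^* n\pm O(1)$.
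\end{example}

\begin{example}
Let the automaton consist of a $2$-cycle and a $3$-cycle, joined by one path of length $L$ in each direction. The threshold is $1$, so the problem takes $\frac12\log^* n\pm O(1)$ rounds on directed cycles. The algorithms of~\cite{Brandt17,CSS} compute a distance-$K$ anchoring, where a \emph{single} state has closed walks of all lengths at least $K$. Here this forces $K=\Omega(L)$, and by Table~\ref{tab:examples} the leading constant of such an algorithm is $\Omega(L)$.
\end{example}

\subsection{Key building blocks}

The canonical problem for the complexity $\frac k2\log^* n$ is a distance-$k$ coloring with a generous palette.

\begin{definition}[separation]\label{def:sep}
A \emph{$k$-separation} is a node coloring with $3^k$ colors in which every node differs from its $k$ nearest ancestors (in directed graphs) or from all other nodes within distance $k$ (in undirected graphs). A word $(x_i)$ is \emph{$k$-separated} if $x_i\ne x_j$ whenever $0<|i-j|\le k$.
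\end{definition}

A $k$-separation can still be periodic, but only with a period $p>k$. If the automaton has a closed walk of length $p$, we do not have to break this symmetry, as we can follow the walk. If it has none, then positions at distance $p$ have to get different states, and we will see that this costs $\frac p2\log^* n-O(1)$ rounds.

We can \emph{pad} a finite $k$-separated word to an infinite one by repeating $k+1$ new dummy letters cyclically on one or both sides.

\section{Efficient computation of the leading constant}\label{sec:compute}

\begin{theorem}\label{thm:compute}
For an $\LCL$ problem $\Pi$ on unlabeled cycles or paths, $\varphi(\Pi)$ can be computed in polynomial time. Every flexible component has threshold less than $|Q|^2$.
\end{theorem}
\begin{proof}
Let $A$ be the Boolean adjacency matrix of a component with $m$ states. By Fact~\ref{fact:wielandt}, the component is flexible if and only if all entries of $A^{m^2}$ are $1$. In that case its threshold is the largest $\ell$ with $1\le\ell<m^2$ for which $A^\ell$ has a zero diagonal, or $0$ if there is none. Closure under mirrors can be checked directly.
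\end{proof}

The quadratic order is attained. The problem of partitioning a directed cycle into segments of lengths $a$ and $a+1$ has an automaton with $a+1$ states, and its threshold is $a^2-a-1$.

\section{Correctness of the classification}\label{sec:correct}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} below.

\subsection{Round complexity lower bounds}

We begin by removing randomness. This step applies to all five graph classes, with or without inputs. Throughout the paper,
\[N=\lfloor\log\log n\rfloor,\qquad\text{so that}\qquad\log^*N\ge\log^*n-O(1).\]

\begin{definition}[local rule]
A \emph{$T$-rule for size $n$} is a deterministic map from radius-$T$ views to port labels with the following property. Take any instance with at least $n$ nodes, any node $v$, and any distinct identifiers from $[N]$ on $B(v,T+1)$. Then the labels produced by the map satisfy the node constraint of $v$ and the constraints of all edges at $v$.
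\end{definition}

\begin{lemma}\label{lem:rule}
Let $n$ be sufficiently large in terms of $|\Sigma|$. If a randomized $T$-round algorithm solves $\Pi$ on all $n$-node instances, then there is a $T$-rule for size $n$.
\end{lemma}
\begin{proof}
Draw an independent random string for each identifier in $[N]$, and run the algorithm with these strings. Every radius-$(T+1)$ view in the definition has at most $N$ nodes. It also occurs in an instance with exactly $n$ nodes: shorten the cycle, or take a connected $n$-node subgraph of the path or tree that contains the view. Hence the property fails for this view with probability at most $1/n$. There are $2^{O(N^2)}<n$ such views, so some choice of the strings works for all of them.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $f$ map the increasing $t$-tuples from $[M]$ to a set of size $c$, and let $p\ge1$. If $M\ge p\cdot\tw_{\lceil t/p\rceil}(c)$, then there are $a_1<\dots<a_{t+p}$ in $[M]$ with
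\[f(a_1,\dotsc,a_t)=f(a_{p+1},\dotsc,a_{p+t}).\]
\end{lemma}
\begin{proof}
First let $p=1$. We show by induction on $t$ that $M>\tw_{t-1}(c)$ suffices. For $t=1$ this is the pigeonhole principle. For $t>1$ put
\[f'(a_1,\dotsc,a_{t-1})=\{f(a_1,\dotsc,a_{t-1},a):a_{t-1}<a\le M\}.\]
This function has at most $2^c$ values, so there are $a_1<\dots<a_t$ with $f'(a_1,\dotsc,a_{t-1})=f'(a_2,\dotsc,a_t)$. The first set contains $f(a_1,\dotsc,a_t)$. So does the second, and this gives $a_{t+1}$.

For general $p$, let $m=\lceil t/p\rceil$ and take $\tw_m(c)$ disjoint blocks of $p$ consecutive integers in $[M]$. Map an increasing $m$-tuple of blocks to the value of $f$ on the $t$ smallest elements of their union. The case $p=1$ gives $m+1$ blocks, and the $t+p$ smallest elements of their union are as required.
\end{proof}

Now consider an unlabeled problem on cycles or paths, and a $T$-rule for it. Put $t=2T+2$. Far from the endpoints, the view of an edge is a path with $t$ nodes. For a $t$-tuple $W$ of distinct elements of $[N]$, let $f(W)\in Q$ be the state that the rule gives to the middle edge of a path with identifiers $W$. We read the identifiers and the state in the same direction, which is the positive one if the graph is directed.

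\begin{lemma}\label{lem:component}
Assume that $N\ge3t$ and $1\le\varphi(\Pi)<\infty$. Then all values of $f$ lie in one component $S$. Moreover, there is an $\ell$ with $\varphi(\Pi)\le\ell\le|Q|^2$ such that $S$ has no closed walk of length $\ell$.
\end{lemma}
\begin{proof}
If we slide a window of length $t$ along a sequence of distinct identifiers, the values of $f$ form a walk in $\M_\Pi$. For disjoint $W$ and $W'$, the sequences $WW'$ and $W'W$ therefore show that $f(W)$ and $f(W')$ lie in the same component. Any two tuples are disjoint from a third one, so the first claim follows. In the undirected case, reversing $W$ mirrors $f(W)$. The mirror image of a component is a component, so $S$ is then closed under mirrors.

If $S$ is flexible, it takes part in the minimum that defines $\varphi(\Pi)$, and we let $\ell=\varphi(S)$. Otherwise $S$ cannot have closed walks of two consecutive lengths, and one of $\varphi(\Pi)$ and $\varphi(\Pi)+1$ serves as $\ell$. In both cases $\ell\le|Q|^2$ by Theorem~\ref{thm:compute}.
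\end{proof}

\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:main}, every randomized algorithm takes at least $\frac{\varphi(\Pi)}2\log^* n-O(1)$ rounds.
\end{theorem}
\begin{proof}
Write $\varphi=\varphi(\Pi)$ and let $T$ be the running time. We may assume that $\varphi\ge1$, that $T\le\varphi\log^*n$, and that $n$ is large. Then Lemmas~\ref{lem:rule} and~\ref{lem:component} give $f$, $S$, and $\ell$. An increasing sequence with $f(a_1,\dotsc,a_t)=f(a_{\ell+1},\dotsc,a_{\ell+t})$ would produce a closed walk of length $\ell$ in $S$. By Lemma~\ref{lem:shift}, we must have $N<\ell\cdot\tw_{\lceil t/\ell\rceil}(|Q|)$. Hence
\[\log^*n\le t/\ell+O(1)\le 2T/\varphi+O(1).\qedhere\]
\end{proof}

\subsection{Round complexity upper bounds}

\begin{lemma}\label{lem:sep}
For fixed $k$, a $k$-separation of a cycle or path with $n>2k$ nodes can be found in $\frac k2\log^*n+O(1)$ rounds.
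\end{lemma}
\begin{proof}
A graph of maximum degree $2$ can be $3$-colored in $\frac12\log^*n+O(1)$ rounds. Indeed, the local maxima of the identifiers form an independent set, and so do the local minima. The remaining nodes induce paths, which we direct by increasing identifiers and color by Fact~\ref{fact:cv}. This gives five colors, and we remove two of them greedily.

For $j\in[k]$, let $G_j$ join the nodes at distance exactly $j$. It has maximum degree $2$, and one round in $G_j$ costs $j$ rounds in the input graph. We $3$-color all $G_j$ in parallel and take the product of the colorings.
\end{proof}

Next we describe where a word is locally periodic. Our words are over a finite ordered alphabet $X$. They are infinite to the left, and possibly also to the right. Fix an integer $t\ge1$. The \emph{context} of position $i$ is $w_i=x_{i-3t+1}\dotsm x_i$. The position is \emph{periodic} if $w_i$ has a period of at most $t$, and then \emph{its period} is the least period $p$ of $w_i$. A \emph{run} is a maximal interval of periodic positions.

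As $p$ is minimal, the last $p$ letters of $w_i$ have $p$ distinct rotations. We call the lexicographically least one the \emph{pattern} of $i$. The \emph{phase} of $i$ is the unique $\theta\in\{0,\dotsc,p-1\}$ such that an occurrence of the pattern ends at $i-\theta$. The period, the pattern, and the phase depend only on $w_i$.

\begin{lemma}\label{lem:runs}
Every word has the following properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $w_i=w_j$ and $0<j-i\le t$, then $i$ and $j$ are periodic with period at most $j-i$.
\item Two periodic positions at distance at most $t$ lie in the same run.
\item Along a run, the period $p$ and the pattern are constant, and the phase increases by one modulo $p$ in each step. If the word is $k$-separated, then $p>k$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the number $j-i$ is a period of the common context. For (b) and (c), let $i<j\le i+t$ be periodic with periods $p$ and $q$. By induction on $h=i+1,\dotsc,j$ we have
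\[x_h=x_{h-q}=x_{h-q-p}=x_{h-p}.\]
Here the outer equalities hold within $w_j$. The middle one holds within $w_i$ or by the induction hypothesis. So the union of the two contexts has period $p$, and by the symmetric argument it has period $q$. It follows that $p=q$ and that all positions between $i$ and $j$ are periodic. The case $j=i+1$ gives the claims about the pattern and the phase. Finally, $x_i=x_{i-p}$ forces $p>k$ in a $k$-separated word.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $S$ be a flexible component and let $k\ge\varphi(S)$. There are a constant $R$ and a map $g\colon X^{2R+1}\to S$ such that, for every bi-infinite $k$-separated word, the states $g(x_{i-R},\dotsc,x_{i+R})$, $i\in\mathbb Z$, form a walk.
\end{lemma}
\begin{proof}
Let $t=|S|^2$. By Fact~\ref{fact:wielandt}, any two states of $S$ are joined by walks of all lengths at least~$t$.

We first select \emph{anchors}. Process the finitely many contexts in a fixed order. When the context of a non-periodic position is processed, the position becomes an anchor unless there is already an anchor within distance $t$. By Lemma~\ref{lem:runs}(a), anchors are more than $t$ apart. Call a position \emph{remote} if there is no anchor within distance $t$. Every remote position is periodic.

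Give all anchors the same fixed state of $S$. For each $p$ with $k<p\le t$, fix a closed walk $y^p_0\to\dots\to y^p_{p-1}\to y^p_0$ in $S$. Give a remote position of period $p$ and phase $\theta$ the state $y^p_\theta$.

Any $2t+1$ consecutive positions include one that has a state: either there is an anchor among them, or the middle one is remote. Let $i<j$ be consecutive among the positions that have a state.
\begin{itemize}
\item Suppose that both are remote. If $j>i+1$, then $i+1$ is not remote, so $i+t+1$ is an anchor. No position in $(i,i+t+1]$ is then remote, although this interval contains $j$. Hence $j=i+1$, and by Lemma~\ref{lem:runs}(c) the two states are joined by a transition.
\item Otherwise one of them is an anchor, and $t<j-i\le2t+1$. We fill the gap with the lexicographically first walk of length $j-i$ between the two states.
\end{itemize}
All steps commute with shifts and look only a bounded distance away, so they define $g$.
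\end{proof}

\begin{theorem}\label{thm:upper}
In the setting of Theorem~\ref{thm:main}, all sufficiently large instances can be solved deterministically in $\frac{\varphi(\Pi)}2\log^*n+O(1)$ rounds.
\end{theorem}
\begin{proof}
Let $S$ attain the minimum in the definition of $k=\varphi(\Pi)$. Compute a $k$-separation by Lemma~\ref{lem:sep}. The remaining steps take $O(1)$ rounds.

Let $h=|Q|^2+|Q|$. If the graph is undirected, orient it by Fact~\ref{fact:orient} with $K=2h+1$. A directed path is a single fragment. Give each edge the color of its head as a letter. We pad the word of each fragment on both sides and apply Lemma~\ref{lem:walk}. If the whole graph is a consistently oriented cycle, we instead repeat its word periodically; then $g$ produces a closed walk and we are done.

It remains to repair the corners. Erase the states of the first $h$ and the last $h$ edges of each fragment. At an endpoint of a path, we fill the gap with a walk from a starting state or to an accepting state. It exists because $S$ can be reached from a starting state, and can reach an accepting state, in fewer than $|Q|$ steps, and Fact~\ref{fact:wielandt} supplies the remaining steps.

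A corner between two fragments uses identifiers to choose a direction for reading its gap. In this direction, one of the two bounding states is in $S$ and the other is the mirror of a state in $S$. Such corners occur only in the undirected case, where $S$ is closed under mirrors. So both states are in $S$, and Fact~\ref{fact:wielandt} fills the gap.
\end{proof}

\section{Extension to rooted trees}\label{sec:trees}

An \emph{edge-checkable} problem~\cite{CSS} on unlabeled rooted trees asks for a label on each node, so that the labels of every parent and child form a pair in $\CE$. In terms of ports, the node constraint says that all ports of a node agree. Such a problem is also a problem on directed paths, and we use its threshold there. In this section $\Delta$ may grow with $n$.

\begin{theorem}\label{thm:trees}
Let $\Pi$ be an edge-checkable problem with $\varphi(\Pi)<\infty$, and let $1\le\Delta\le n$. On rooted trees with at most $\Delta$ children per node, the round complexity of $\Pi$ is
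\[\varphi(\Pi)\cdot\max\bigl\{\tfrac12\log^*n,\ \log^*\Delta\bigr\}\pm O(1),\]
where the additive term does not depend on $\Delta$.
\end{theorem}

\paragraph{Upper bound.}
We only need to find a separation.

\begin{lemma}\label{lem:treesep}
For fixed $k$, a $k$-separation of a rooted tree with at most $\Delta$ children per node can be found in $k\cdot\max\{\frac12\log^*n,\log^*\Delta\}+O(1)$ rounds.
\end{lemma}
\begin{proof}
For $j\in[k]$, let $G_j$ be the rooted forest in which the parent of a node is its $j$th ancestor. Rank the children of each node of $G_j$ by their identifiers, and give the roots rank $0$. This takes $O(1)$ rounds, and the ranks are at most $\Delta^j$.

The edges of $G_j$ between equal ranks form disjoint directed paths, which are properly colored by the identifiers. The other edges form a rooted forest, which is properly colored by the ranks. Apply Fact~\ref{fact:cv} to both parts in parallel, and reduce the resulting $9$ colors to $3$. As before, we handle all $G_j$ in parallel, at a slowdown of at most $k$, and take the product.
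\end{proof}

Let $k=\varphi(\Pi)$ and take $g$ from Lemma~\ref{lem:walk} for a component of threshold $k$. Given a $k$-separation, each node considers the colors on the path from the root to itself, padded on the left. It applies $g$ to the last $2R+1$ letters, obtains a state $ab$, and outputs $b$. Each child obtains a state $bc\in\CE$ and outputs $c$. This proves the upper bound in Theorem~\ref{thm:trees}.

\paragraph{Lower bound.}
Let $\TT_D$ be the infinite directed tree in which every node has one parent and $D$ children. Give its nodes independent and identically distributed labels from a finite set. A \emph{radius-$r$ coloring} gives each node $v$ a color $c(v)$ that depends only on the isomorphism type of the labeled ball $B(v,r)$. Its \emph{error} is the probability that a given edge is monochromatic.

\begin{lemma}\label{lem:treecol}
Fix $K$. If $\TT_D$ has a radius-$r$ coloring with $K$ colors and error at most $D^{-1/2}$, then $r\ge\log^*D-O(1)$.
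\end{lemma}
\begin{proof}
Put $\delta=D^{-1/2}$. We show that a coloring $c$ with radius $r\ge1$, with $K$ colors, and with error $\varepsilon$ yields one with radius $r-1$, with $2^K$ colors, and with error at most $2\sqrt{K(\varepsilon+\delta)}$.

Let $e(u)\in\mathbb R^K$ be the indicator vector of $c(u)$, and let $m(u)=\E[e(u)\mid B(u,r-1)]$. Here conditioning on a set of nodes means conditioning on their labels. For a child $v$ of $u$, the intersection $B(u,r)\cap B(v,r)$ consists of $B(u,r-1)$ and the set $Z_v$ of nodes exactly $r-1$ levels below $v$. Hence
\[d_v=\E[e(u)\mid B(v,r)]-m(u)\]
depends only on the labels of $B(u,r-1)\cup Z_v$. The sets $Z_v$ of the $D$ children are disjoint. Given $B(u,r-1)$, the vectors $d_v$ are therefore independent with mean zero, so they are orthogonal in $L^2$. We also have $\E\langle e(u)-m(u),d_v\rangle=\E\|d_v\|^2$. Bessel's inequality gives
\[\textstyle\sum_v\E\|d_v\|^2\le\E\|e(u)-m(u)\|^2\le1,\]
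and by symmetry $\E\|d_v\|\le\delta$. As $e(v)$ is determined by $B(v,r)$, we get
\[\E\langle m(u),e(v)\rangle=\E\langle e(u),e(v)\rangle-\E\langle d_v,e(v)\rangle\le\varepsilon+\delta.\]

Let $\tau=\sqrt{(\varepsilon+\delta)/K}$ and define $c'(u)=\{a:m(u)_a\ge\tau\}$. By Markov's inequality, $\Pr[c(v)\in c'(u)]\le(\varepsilon+\delta)/\tau$. By the definition of $m(v)$, we have $\Pr[c(v)\notin c'(v)]\le K\tau$. If $c'(u)=c'(v)$, then one of these two events occurs, so $c'$ has the claimed error.

Now apply this step $r$ times. Let $L=8\tw_r(K)$, and let $\eta_i$ be the maximum of $\delta$ and the error after $i$ steps. Then $\eta_0=\delta$ and $\eta_{i+1}\le\sqrt{L\eta_i}$, so $\eta_r\le L\delta^{1/2^r}$. At radius $0$ the colors of adjacent nodes are independent and identically distributed, so $\eta_r\ge1/L$. Together these give $D\le L^{2^{r+2}}$, and hence $\log^*D\le r+O(1)$.
\end{proof}

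\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:trees}]
Write $\varphi=\varphi(\Pi)$ and let $T$ be the running time. Directed paths are instances, so Theorem~\ref{thm:lower} gives the term $\frac\varphi2\log^*n$. For the other term we may assume that $\varphi\ge1$, that $T\le\varphi\log^*n$, and that $n$ is large. Lemma~\ref{lem:rule} gives a $T$-rule. Its restriction to directed paths gives $S$ and $\ell\ge\varphi$ by Lemma~\ref{lem:component}.

Let $D=\min\{\Delta,\lfloor\log\log N\rfloor\}$. As $\Delta\le n$, we have $\log^*D\ge\log^*\Delta-O(1)$. Obtain $\TT'$ from $\TT_D$ by subdividing each edge into $\ell$ edges, and give the nodes of $\TT'$ independent uniform identifiers from $[N]$. For large $n$, a ball of radius $T+\ell+1$ in $\TT'$ has at most $(D+2)^{T+\ell+1}\le\log N$ nodes. Its identifiers are therefore distinct except with probability at most $(\log N)^2/N\le D^{-1/2}$.

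For $v\in\TT_D$, let $e_v$ be the edge of $\TT'$ that enters $v$. If the identifiers in the view of $e_v$ are distinct, let $c(v)$ be the state that the rule gives to $e_v$. Otherwise let $c(v)$ be a fixed state of $S$.

We claim that $c(v)\in S$ also in the first case. Take the view of $e_v$. Attach a long directed path above its topmost node, and another one below a descendant of $v$ at distance $T$ from $v$. This does not change the view of $e_v$. On each new path, give unused identifiers from $[N]$ to the $2t$ nodes nearest to the view, where $t=2T+2$. The middle edges of these two stretches get states in $S$. The rule is correct at all nodes between them, so there is a walk from $S$ through $c(v)$ back to $S$. This proves the claim.

Let $u$ be the parent of $v$ in $\TT_D$. If the identifiers within distance $T+\ell+1$ of $v$ in $\TT'$ are distinct, the rule produces a walk of length $\ell$ from $c(u)$ to $c(v)$. Since $S$ has no closed walk of this length, $c(u)\ne c(v)$.

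Finally, label each $v\in\TT_D$ with the identifiers of $v$ and of the $\ell-1$ subdivision nodes above it. Then $c$ is a coloring of $\TT_D$ with radius $\lceil T/\ell\rceil+1$, with at most $|Q|$ colors, and with error at most $D^{-1/2}$. Lemma~\ref{lem:treecol} gives $T/\varphi\ge T/\ell\ge\log^*\Delta-O(1)$.
\end{proof}

\section{Extension to arbitrary problems with input labels}\label{sec:inputs}

In this section the graph class is any of the five classes of Section~\ref{sec:prelim}, with $\Delta$ constant. The problem $\Pi$ may have input labels and arbitrary node constraints.

\begin{definition}[separation number]
Let $\kappa(\Pi)$ be the least $k\ge0$ such that, given any $k$-separation, $\Pi$ can be solved deterministically in $O(1)$ rounds on all sufficiently large instances.
\end{definition}

\begin{theorem}\label{thm:inputs}
Let $\Pi$ be an $\LCL$ problem on cycles or paths, directed or undirected, or on rooted trees of bounded degree. Assume that all sufficiently large instances can be solved in $O(\log^*n)$ rounds, possibly with randomness. Then $\kappa(\Pi)$ is finite, and the round complexity of $\Pi$ is $\frac{\kappa(\Pi)}2\log^*n\pm O(1)$.
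\end{theorem}

This is a consequence of the following speedup theorem.

\begin{theorem}\label{thm:gap}
For every $\LCL$ problem $\Pi$ on one of these classes and every $k\ge0$, there is a constant $C$ with the following property. If, for a single value of $n$, a randomized algorithm solves all $n$-node instances in $T\le\frac{k+1}2\log^*n-C$ rounds, then $\kappa(\Pi)\le k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:inputs}]
Theorem~\ref{thm:gap} with large $k$ and $n$ shows that $\kappa(\Pi)$ is finite. Lemmas~\ref{lem:sep} and~\ref{lem:treesep} give the upper bound. If $\kappa(\Pi)\ge1$, then Theorem~\ref{thm:gap} with $k=\kappa(\Pi)-1$ gives the lower bound.
\end{proof}

\subsection{False identifiers in periodic regions}

We would like to run the fast algorithm on arbitrarily large instances, using false identifiers from a fixed range. Where the input and the separation are aperiodic, contexts can serve as identifiers. In a long periodic region they cannot. There we feed the algorithm a prepared sequence of identifiers on which its output repeats after one period, and we rewind the sequence each time a period is complete. Adjacent nodes then disagree about the identifiers, but they agree about the labels of their common edge.

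For a $(t+1)$-tuple $U$, let $U^-$ be its first $t$ entries and $U^+$ its last $t$ entries.

\begin{lemma}\label{lem:script}
Let $X$ be a finite alphabet, let $M=t\cdot\tw_{\lceil t/(k+1)\rceil}(c)$, and let $Z$ be the disjoint union of $[M]$ and $X^{3t}$. For each letter $x$, let $f_x$ map the $t$-tuples of distinct elements of $Z$ to a set of size $c$. Then we can give every position $i$ of every $k$-separated word a $(t+1)$-tuple $U_i$ of distinct elements of $Z$, as a fixed function of $x_{i-6t}\dotsm x_i$, so that
\begin{enumerate}[label=(\alph*),noitemsep]
\item $f_{x_i}(U_{i-1}^+)=f_{x_i}(U_i^-)$, and
\item $U_{i-1}^+=U_i^-$ if the letter $x_i$ does not occur earlier in the word.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the contexts, runs, and phases of Lemma~\ref{lem:runs}. Consider a pattern of length $p$, where $k<p\le t$, and let $x$ be its last letter. By Lemma~\ref{lem:shift}, we can fix for this pattern a \emph{script} $a_1<\dots<a_{t+p}$ in $[M]$ with
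\begin{equation}\label{eq:script}
f_x(a_1,\dotsc,a_t)=f_x(a_{p+1},\dotsc,a_{p+t}).
\end{equation}
Each run uses the script of its pattern.

\emph{Construction.} In a run of period $p$, let $s$ be the first position whose phase is $-t$ modulo $p$. We put $s=-\infty$ if the run is infinite to the left, and $s=\infty$ if it has no position of this phase. A position $i$ of the run has \emph{age} $\max\{0,i-s+1\}$. Non-periodic positions have age $0$. A position is \emph{old} if its age exceeds $t$. Note that a position of age $t+1$ has phase $0$.

For an old position $i$ of phase $\theta$, put
\[U_i=(a_{\theta+1},\dotsc,a_{\theta+t+1}).\]
Every other position gets a symbol $z_i\in Z$: its context $w_i$ if its age is $0$, and $a_j$ if its age is $j\in[t]$. For such a position, let $U_i=(z_{i-t},\dotsc,z_i)$ if there is no old position in $[i-t,i]$. Otherwise let $m$ be the last old position in this interval, and let $U_i$ be the last $t+1$ entries of $(U_m,z_{m+1},\dotsc,z_i)$. In both cases $U_i=(U_{i-1}^+,z_i)$.

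\emph{Locality.} If all positions in $[i-2t,i]$ are periodic, then $i$ is old. Otherwise the contexts of these positions determine the age of $i$. So $U_i$ is determined by $w_{i-3t},\dotsc,w_i$, and hence by $x_{i-6t}\dotsm x_i$.

\emph{Distinctness.} This is clear if $i$ is old. Suppose that $i$ is not old and that $m$ exists. Then $m$ is the last position of its run. By Lemma~\ref{lem:runs}(b), the positions $m+1,\dotsc,i$ are non-periodic. Their symbols are contexts, which are distinct by Lemma~\ref{lem:runs}(a) and lie outside $[M]$.

Suppose next that $U_i=(z_{i-t},\dotsc,z_i)$. By Lemma~\ref{lem:runs}(b), all entries from $[M]$ come from a single run. They belong to different ages, so they are distinct. If two positions $h<h'$ in $[i-t,i]$ have the same context, then they lie in one run of period at most $h'-h$. Every phase then occurs in $[h,h']$, so $h'$ has positive age. Hence no context appears twice in $U_i$.

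\emph{Properties (a) and (b).} We have $U_{i-1}^+=U_i^-$ if $i$ is not old. The same holds if $i$ has age $t+1$, where both sides are $(a_1,\dotsc,a_t)$, and if $i$ is old with nonzero phase. In the remaining case, $i-1$ and $i$ are old with phases $p-1$ and $0$. Then $U_{i-1}^+=(a_{p+1},\dotsc,a_{p+t})$ and $U_i^-=(a_1,\dotsc,a_t)$. As $x_i$ is the last letter of the pattern, \eqref{eq:script} gives (a). As $x_i=x_{i-p}$, there is nothing to prove for (b).
\end{proof}

\subsection{Proof of the speedup theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
If $C$ is large, then so is $n$, and Lemma~\ref{lem:rule} gives a $T$-rule for size $n$. From now on $n$, $N$, $T$, and $t=2T+2$ are constants. We are given an instance with at least $n$ nodes and a $k$-separation.

Each node $v$ will choose, in $O(1)$ rounds, its own assignment of distinct false identifiers from $[N]$ to $B(v,T+1)$. From this assignment and the rule, it computes both labels of each incident edge. These labels satisfy the constraints of $v$ and of its edges. It is therefore enough to ensure that \emph{the two endpoints of each edge compute the same pair of labels for it}.

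\emph{Directed cycles, directed paths, and rooted trees.}
Rank the children of each node by their true identifiers, and give the root rank $0$. The \emph{address} of a node lists the ranks of the node and of its $T$ nearest ancestors, padded with zeros. Two distinct nodes on the same level of $B(v,T+1)$ have a common ancestor at most $T+1$ levels above them, so their addresses differ.

For a node $v$ that has a parent, the letter $x_v$ consists of the color of $v$ and the view of the edge entering $v$, with identifiers replaced by addresses. This view lies on the $t$ levels $-T-1,\dotsc,T$ relative to $v$. Given a letter $x$ and a tuple $W=(W_1,\dotsc,W_t)$, give each node on the $j$th of these levels the false identifier $(W_j,\text{its address})$. We check at the end that such pairs can be encoded in $[N]$. Let $f_x(W)\in\Gamma^2$ be the pair of labels that the rule gives to the edge. For dummy letters, $f_x$ is arbitrary.

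The word of $v$ lists the letters of its ancestors from the top down and ends with $x_v$. The root and the positions before it get dummy letters; in a cycle we keep going around. This word is $k$-separated, and deleting its last letter gives the word of the parent. Let $U_v$ be the tuple that Lemma~\ref{lem:script}, with $c=|\Gamma|^2$, gives to its last position.

The ball $B(v,T+1)$ lies on the $t+1$ levels $-T-1,\dotsc,T+1$. Node $v$ identifies each node on the $j$th of these levels by the $j$th entry of $U_v$ together with the address of that node. These identifiers are distinct. For the edge from $u$ to its child $v$, node $u$ computes $f_{x_v}(U_u^+)$ and node $v$ computes $f_{x_v}(U_v^-)$. The two agree by Lemma~\ref{lem:script}(a).

\emph{Undirected cycles and paths.}
Orient the graph by Fact~\ref{fact:orient} with $K=2t+1$. In a fragment $v_0,\dotsc,v_m$, let the letter $x_i$, for $i\in[m]$, consist of
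\begin{itemize}[noitemsep]
\item the color of $v_i$,
\item the view of the edge $v_{i-1}v_i$ in the undirected instance, without identifiers, read in the direction of this edge, and
\item the numbers $\min\{i,t+1\}$ and $\min\{m-i,t+1\}$.
\end{itemize}
The view may extend beyond the fragment. Pad the word on the left. In a cycle without corners, both numbers are $t+1$ and the word is repeated periodically. Define $f_x$ and $U_i$ as above, with offsets in the direction of the fragment in place of levels, and with no addresses. Node $v_i$ tentatively uses $U_i$ as the identifiers of $B(v_i,T+1)$.

We reserve $t+1$ additional identifiers. Each corner $b$ assigns them injectively to $B(b,T+1)$, in the order of the true identifiers. Every node overwrites its tentative identifiers with the reserved ones wherever its ball meets $B(b,T+1)$. In particular, a corner uses only reserved identifiers. No ball meets the balls of two corners, so the identifiers in each ball remain distinct.

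If the view of an edge contains no reserved identifier, its endpoints agree by Lemma~\ref{lem:script}(a). Otherwise the edge is among the first $t$ or the last $t$ edges of its fragment, and the two numbers make its letter unique in the word. By Lemma~\ref{lem:script}(b), its endpoints have the same tentative identifiers on its view. They overwrite them in the same way, so they again agree.

\emph{The number of identifiers.}
In this paragraph, implied constants depend only on $\Pi$, $\Delta$, and $k$. In both cases $|X|\le2^{2^{O(t)}}$, and the number of false identifiers is at most
\[Y=\bigl(t\cdot\tw_{\lceil t/(k+1)\rceil}(|\Gamma|^2)+|X|^{3t}+t+1\bigr)\cdot2^{O(t)}.\]
Therefore
\[\log^*Y\le\max\Bigl\{\frac t{k+1},\log^*t\Bigr\}+O(1)\le\frac{2T}{k+1}+O(1)\le\log^*N-\frac{2C}{k+1}+O(1).\]
For a sufficiently large $C$ we get $Y\le N$, as required.
\end{proof}

\section{Discussion}\label{sec:discussion}

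On cycles, paths, and bounded-degree rooted trees, the $\LCL$ problems solvable in $O(\log^*n)$ rounds form a discrete hierarchy. Its $k$th level takes $\frac k2\log^*n\pm O(1)$ rounds, and it consists of the problems that reduce to $k$-separation but to no smaller separation. On unlabeled cycles and paths, the level is determined by which short cycles each component of the automaton can label.

Some restriction on the graphs is necessary. Consider the squares of directed cycles, with the original cycle marked in the input. One round in the square corresponds to two rounds in the cycle, so $3$-coloring the marked cycle takes $\frac14\log^*n\pm O(1)$ rounds. We leave two questions open:
\begin{enumerate}
\item Is the leading constant always a multiple of $\frac12$ on \emph{unrooted} trees of bounded degree, or on grids? Lemma~\ref{lem:script} relies on a periodic region having a single direction of repetition, and this fails in both classes.
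\item How hard is it to compute $\kappa(\Pi)$ for problems with input labels, and how large can it be in terms of the size of $\Pi$?
\end{enumerate}

\end{document}
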